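\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hull}{\mathcal{C}_*}
\newcommand{\TV}{\mathrm{TV}}

\title{Laplace Gating with Unlimited Experts:\\ A Convex Hull Criterion for Recovering the Router}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for the router of a mixture of experts are proved with the number of fitted experts held fixed. For Laplace gating, the known exponent for the gate centers does not depend on that number. We ask whether the number can be left unrestricted, and find that the answer turns on the convex hull of the true centers. Let the expert variances range over a finite set. If the interior of the input support meets this hull, then the Total Variation distance dominates a Voronoi loss with a single constant for all mixing measures, finite or infinite. Under two moment conditions, maximum likelihood with any number of experts then estimates the density at rate $n^{-1/2}$ and the centers and experts at rate $n^{-1/4}$, with no logarithmic factors. The criterion is locally sharp: near a point outside the hull, an infinite mixture with different centers has exactly the true conditional density. When the variances range over an interval, the uniform bound fails locally even inside the hull.
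\end{abstract}

\section{Introduction}

A mixture of experts (MoE) \cite{jacobs} combines simple predictors through an input-dependent router. The true number of experts is unknown, and practical models use large expert pools \cite{shazeer}. The theory of over-specified MoE models instead fixes a bound $k$ on the number of fitted experts, and compares the density error with the parameter error by a compactness argument in a space whose dimension grows with $k$ \cite{softmax,fusemoe,hmoe}. Nothing is learned about how the resulting constant depends on $k$.

Han et al.\ \cite{fusemoe} introduced the \emph{Laplace gate}, which gives an expert with center $W$ a weight proportional to $\exp(-\|W-x\|)$. Its main theoretical advantage in their analysis is that the centers and the expert slopes are estimated at rate $n^{-1/4}$, up to logarithms, for every fixed $k$. This suggests the following question.
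\begin{quotation}
\noindent\emph{Does a Laplace router need a bound on the number of experts at all?}
\end{quotation}

For mixtures without a router, such a bound can be dropped: the nonparametric maximum likelihood estimator of a Gaussian location mixture adapts to a finite truth \cite{zv}. A router brings a new obstacle. Multiplying all unnormalized gate weights by a common function $h(x)$ does not change the model, and additional experts can be used to build this factor. For Softmax gating, doubling the number of experts is enough: giving each expert a copy with gate slope shifted by $v$ produces $h(x)=1+e^{v^\top x}$ \cite{zz}. For Laplace gating, linear independence cannot exclude a common factor once $k$ is unrestricted, since every smooth compactly supported function is a signed mixture of Laplace kernels. Any positive answer must use the positivity of the weights.

\begin{table}[t]
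\caption{\small Guarantees for a finitely supported true mixing measure.}
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Gate & Variances & Fitted components & Conclusion\\
\midrule
\cite{fusemoe} & Laplace & interval & fixed $k$ & centers at rate $(\log n/n)^{1/4}$\\
\cite{zz} & Softmax & any & $2k_*$ & gate not identifiable\\
\cite{zv} & none & known & unrestricted & atoms at rate $n^{-1/4}$\\
Theorems~\ref{thm:uniform}, \ref{thm:mle} & Laplace & finite set & unrestricted & $n^{-1/4}$ if inputs meet the hull\\
Theorem~\ref{thm:outside} & Laplace & any & unrestricted & local failure outside the hull\\
Theorem~\ref{thm:interval} & Laplace & interval & unrestricted & local failure also inside the hull\\
\bottomrule
\end{tabular}
\label{tab:compare}
\end{table}

\paragraph{Contributions} We determine near which inputs positivity excludes a common factor: exactly those in the convex hull of the true centers. Inside the hull we prove a Voronoi inequality that is uniform in the number of experts, and we deduce parametric rates for unrestricted maximum likelihood. Outside the hull we construct the factor. We also show that a continuum of variances, as allowed in \cite{fusemoe}, destroys the uniform inequality on small input domains. Table~\ref{tab:compare} summarizes these results, and Appendix~\ref{app:related} discusses earlier work.

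\section{Laplace Gating with Unlimited Experts}

\textbf{Problem Setup.} Let $d\ge2$. A component $\theta=(W,a,b,\nu)$ consists of a center $W\in\R^d$ and an expert $e=(a,b,\nu)$. We also write $\xi=(W,a,b)$. Components range over a compact set
\[
\Theta=\mathcal W\times\mathcal S\times I\times\V\subset\R^d\times\R^d\times\R\times(0,\infty),
\]
where $I$ is an interval. Let $f(\cdot|\mu,\nu)$ be the Gaussian density with mean $\mu$ and variance $\nu$. Put $g_W(x):=e^{-\|x-W\|}$ and $f_\theta(y|x):=f(y|a^\top x+b,\nu)$. A mixing measure $G$ on $\Theta$ defines
\begin{equation}\label{eq:model}
p_G(y|x):=\frac1{Z_G(x)}\int g_W(x)f_\theta(y|x)\,dG(\theta),\qquad Z_G(x):=\int g_W(x)\,dG(\theta).
\end{equation}
For $G=\sum_i e^{\beta_i}\delta_{\theta_i}$ this is the model of \cite{fusemoe}. Rescaling $G$ does not change $p_G$, so we work with the set $\G_\infty(\Theta)$ of all probability measures on $\Theta$. Those with at most $k$ atoms form $\G_k(\Theta)$.

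The data $(X_i,Y_i)_{i\le n}$ are i.i.d.\ with conditional density $p_{G_*}$, and $X$ has bounded support $\mathcal X$. The truth $G_*=\sum_{j=1}^{k_*}\pi_j\delta_{\theta_j^*}$ has positive weights. Throughout, \emph{its experts $e_j^*$ are pairwise distinct and its centers are not all equal}. We write
\[
\Hull:=\operatorname{conv}\{W_1^*,\dots,W_{k_*}^*\}.
\]

\textbf{Maximum Likelihood Estimation.} Let $L_n(G):=\sum_{i\le n}\log p_G(Y_i|X_i)$. For a fixed $A\ge0$, we study the whole set
\[
\mathcal E_n:=\{G\in\G_\infty(\Theta):L_n(G)\ge L_n(G_*)-A\}.
\]
It contains the MLE over $\G_k(\Theta)$ for every $k_*\le k\le\infty$. Thus $k$ may grow with $n$ or depend on the data.

\textbf{Notations.} We set $\TV(G):=\frac12\E_X\int|p_G(y|X)-p_{G_*}(y|X)|\,dy$ and $\chi^2(G):=\E[(p_G/p_{G_*}-1)^2]$, the latter under the true law of $(X,Y)$. The open ball with center $x$ and radius $\rho$ is $B(x,\rho)$. Constants may depend on $G_*$, $\Theta$ and the law of $X$, but never on $G$ or $n$.

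\textbf{Voronoi Loss.} Following \cite{manole}, partition $\Theta$ into the Voronoi cells $\A_j$ of the points $\theta_j^*$, breaking ties by the smallest index. Define
\[
\D(G):=\sum_{j=1}^{k_*}\Big[\,|G(\A_j)-\pi_j|+\Big\|\int_{\A_j}(\xi-\xi_j^*)\,dG\Big\|+\int_{\A_j}\|\theta-\theta_j^*\|^2\,dG\Big].
\]
The three terms measure the weight, the barycenter and the spread of each cell. Our negative results concern the smaller loss
\[
\D_W(G):=\int\min_j\|W-W_j^*\|^2\,dG\ \le\ \D(G),
\]
which sees only the centers.

\section{Theoretical Contribution}

We first show that one constant serves all numbers of experts when the inputs meet the hull. The case $|\V|=1$ is that of a known noise level.

\begin{theorem}[Uniform Voronoi inequality]\label{thm:uniform}
Suppose that $\V$ is finite and that the interior of $\mathcal X$ meets $\Hull$. Then there is $c>0$ such that
\[
\TV(G)\ge c\,\D(G)\qquad\text{for every }G\in\G_\infty(\Theta).
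\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. No center has to lie in $\mathcal X$, and the fitted weights may be arbitrarily small. The hull may have probability zero; for two experts it is a segment.

\textbf{Why the Hull Appears.} Suppose that each $h\,g_{W_j^*}$ is a positive mixture of Laplace kernels. Along a ray leaving $W_j^*$, no Laplace kernel decays faster than $g_{W_j^*}$, by the triangle inequality. Hence $h$ is nondecreasing along all such rays. In the relative interior of $\Hull$ the directions of these rays balance, so $h$ is constant there, and the triangle inequality must be an equality. This restricts where the fitted centers can lie. Outside $\Hull$ the directions lie in an open half-space, and $h$ has room to grow.

\begin{theorem}[Estimation with unlimited experts]\label{thm:mle}
In the setting of Theorem~\ref{thm:uniform}, assume that $\max\V<2\max_j\nu_j^*$, and that for some $q>2$ we have $\E\|X-W_j^*\|^{-q}<\infty$ for all $j$. Then $\chi^2(G)\le C\,\D(G)^2$ on $\G_\infty(\Theta)$, and
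\[
\sup_{G\in\mathcal E_n}\D(G)=\mathcal O_P(n^{-1/2}),\qquad
\sup_{G\in\G_\infty(\Theta)}L_n(G)-L_n(G_*)=\mathcal O_P(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mle}. Both additional assumptions hold if the noise level is known, $d\ge3$, and $X$ has a bounded density. The theorem has two consequences, which hold simultaneously for all $k\ge k_*$.

\textbf{(i)} The conditional density, the weight of each cell and the barycenter of each cell converge at rate $n^{-1/2}$.

\textbf{(ii)} The weighted root mean square distance from the fitted components to the true ones is $\mathcal O_P(n^{-1/4})$. This is also the resolution limit of the data, by the classical splitting argument \cite{chen}. Splitting a true atom symmetrically in $\xi$ by a distance $t$ gives $\D\asymp t^2$, hence $\chi^2\lesssim t^4$, and no test detects the split when $t=o(n^{-1/4})$.

\medskip
Outside the hull, even identifiability fails.

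\begin{theorem}[Inputs outside the hull]\label{thm:outside}
Let $\V$ be arbitrary, and let $x_0\notin\Hull$ be an interior point of $\mathcal W$. Then there are $\rho>0$ and $G'\in\G_\infty(\Theta)$ such that
\begin{equation}\label{eq:impostor}
\D_W(G')>0\qquad\text{and}\qquad p_{G'}(\cdot|x)=p_{G_*}(\cdot|x)\ \text{ for all }x\in B(x_0,\rho).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:outside}. The failure is visible in finite models. Suppose that $\mathcal X\subset B(x_0,\rho)$. Apply Carath\'eodory's theorem to $\D_W$ and to the $2n$ integrals in \eqref{eq:model} at the data points. It gives a model with at most $2n+2$ experts whose likelihood equals that of $G_*$ and whose center loss equals the constant $\D_W(G')$.

Theorems~\ref{thm:uniform} and~\ref{thm:outside} together give the criterion.

\begin{corollary}[Convex hull criterion]
Let $\V$ be finite and let $x_0$ be an interior point of $\mathcal W$. The following are equivalent.
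\begin{enumerate}
\item[(a)] $x_0\in\Hull$.
\item[(b)] For every $\rho>0$, the restriction of $p_{G_*}$ to inputs in $B(x_0,\rho)$ determines $G_*$ within $\G_\infty(\Theta)$.
\item[(c)] For every input law with $x_0$ interior to $\mathcal X$, there is $c>0$ with $\TV\ge c\,\D$ on $\G_\infty(\Theta)$.
\end{enumerate}
\end{corollary}

Finally, the finite set $\V$ cannot be replaced by an interval. It is known that intercepts and variances are then not identifiable among infinite mixtures \cite{le,nn}. We show that the failure reaches the centers.

\begin{theorem}[A continuum of variances]\label{thm:interval}
Let $\V$ be an interval, let each $e_j^*$ be interior to $\mathcal S\times I\times\V$, and label the experts so that $\nu_1^*=\max_j\nu_j^*$. Let $x_0$ be an interior point of $\mathcal W$ that is not a true center, and suppose that each $b_j^*+(a_j^*-a_1^*)^\top x_0$ is interior to $I$. Then there is $\rho>0$ with the following properties.
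\begin{enumerate}
\item[(a)] If $\nu_j^*<\nu_1^*$ for all $j\ge2$, then some $G'\in\G_\infty(\Theta)$ satisfies \eqref{eq:impostor}.
\item[(b)] With or without ties, if $\mathcal X\subset B(x_0,\rho)$, then
\[
\lim_{k\to\infty}\ \inf_{G\in\G_k(\Theta):\,\D_W(G)>0}\ \frac{\TV(G)}{\D_W(G)}=0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:interval}. The result does not conflict with the fixed-$k$ bound of \cite{fusemoe}. It shows that on these input domains the constant of that bound must degenerate as $k$ grows, even in the terms whose exponent does not depend on $k$.

\section{Discussions and Limitations}

A Laplace router can be recovered with no bound on the number of experts when the inputs meet the convex hull of its centers and the variances come from a finite set. The reason is that each true gate already decays as fast as any mixture of Laplace gates can.

Our negative results are local. We do not classify large input domains that avoid the hull, or large domains when $\V$ is an interval. The constant in Theorem~\ref{thm:uniform} is not explicit, and it depends on $G_*$ and $\V$. Theorem~\ref{thm:mle} does not cover $d=2$ when the input density is bounded below near a center, although Theorem~\ref{thm:uniform} does. We treat dense gating only, and leave Top-$K$ routing open.

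\begin{thebibliography}{99}\small
\bibitem{agm} J.-M. Aza\"is, E. Gassiat and C. Mercadier. The likelihood ratio test for general mixture models with or without structural parameter. \emph{ESAIM Probab. Stat.} 13, 2009.
\bibitem{bayes} N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.
\bibitem{chen} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.
\bibitem{evans} L. C. Evans. \emph{Partial Differential Equations}, 2nd ed. AMS, 2010.
\bibitem{gassiat} E. Gassiat. Likelihood ratio inequalities with applications to various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 2002.
\bibitem{fusemoe} X. Han, H. Nguyen, C. Harris, N. Ho and S. Saria. FuseMoE: Mixture-of-experts transformers for fleximodal fusion. \emph{NeurIPS}, 2024. arXiv:2402.03226.
\bibitem{jacobs} R. Jacobs, M. Jordan, S. Nowlan and G. Hinton. Adaptive mixtures of local experts. \emph{Neural Comput.} 3, 1991.
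\bibitem{jg} H. Jiang and A. Guntuboyina. A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816, 2021.
\bibitem{kw} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{le} D. Le, N. Bariletto, A. Rinaldo and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.
\bibitem{lindsay} B. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 1989.
\bibitem{manole} T. Manole and N. Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. \emph{ICML}, 2022.
\bibitem{hmoe} H. Nguyen, X. Han, C. Harris, S. Saria and N. Ho. On expert estimation in hierarchical mixture of experts: beyond softmax gating functions. arXiv:2410.02935, 2024.
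\bibitem{softmax} H. Nguyen, T. Nguyen and N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. \emph{NeurIPS}, 2023.
\bibitem{nn} N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.
\bibitem{oy} A. Okazaki and K. Yano. Covariate-dependent nonparametric $g$-modeling for regression via infinite Mixture-of-Expertizing class. arXiv:2610.08321, 2026.
\bibitem{shazeer} N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem{sw} E. Stein and G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton, 1971.
\bibitem{vdv} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge, 1998.
\bibitem{zv} Yan Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
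\bibitem{zz} Yuyang Zhang and Q. Zhang. Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Related Works}\label{app:related}

\paragraph{MoE Theory} Voronoi losses come from \cite{manole}. They were applied to Softmax gating in \cite{softmax} and to Laplace gating in \cite{fusemoe,hmoe}, with a fixed number of fitted experts. The common factor obstruction for Softmax gating is Proposition~C.5 of \cite{zz}. Unbounded numbers of Softmax-gated experts appear in \cite{bayes}, through a prior on their number, and in \cite{oy}, through an infinite MoE class of conditional priors. We know of no earlier bound on the router parameters that is uniform in the number of fitted experts.

\paragraph{Unrestricted Maximum Likelihood} The nonparametric MLE goes back to \cite{kw}, and \cite{jg} studies it for mixtures of regressions without a router. The closest result to Theorem~\ref{thm:mle} is \cite{zv}, which proves the same rates for Gaussian location and Poisson mixtures. Our passage from a Donsker class of normalized scores to a parametric rate follows the method of \cite{gassiat,agm,zv}. The new input is Theorem~\ref{thm:uniform}, together with a bound on the scores at the cusp of the gate. Testing a mixing measure against a squared polynomial, as in Stage~1 below, is a classical moment argument \cite{lindsay}.

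\paragraph{Infinite Location-Scale Mixtures} Differential equations in the kernel parameters obstruct identifiability of infinite mixtures \cite{le}. For Gaussian location-scale mixtures, \cite{nn} describes this through Brownian exit laws. Lemma~\ref{lem:exit} uses the same representation, and we claim no novelty for it.

\section{Proof of Theoretical Results}

From now on we drop the stars on the true parameters. We abbreviate $g_j:=g_{W_j}$, $f_j:=f_{\theta_j}$, $p_*:=p_{G_*}$, $Z_*:=Z_{G_*}$, and
\[
m_j(x):=a_j^\top x+b_j,\qquad u_j(x):=\frac{x-W_j}{\|x-W_j\|}.
\]

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

We first place all normalized differences $(G-G_*)/\D(G)$ in one compact set.

A \emph{test function} is a continuous function $\varphi$ on $\R^{2d+1}\times\V$ that is $C^2$ in $\xi$ near each $\theta_j$. Gradients and Hessians are taken in $\xi$. Let $\widehat\A_j$ be the closure of $\A_j$ with the point $\theta_j$ replaced by the unit sphere of directions $\omega=(\omega_W,\omega_a,\omega_b)\in\R^{2d+1}$. In polar coordinates about $\theta_j$ this is a compact metric space. No direction has a $\nu$-component, because $\V$ is finite. By Taylor's theorem, the formulas
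\[
Q_j\varphi(\theta):=\frac{\varphi(\theta)-\varphi(\theta_j)-\nabla\varphi(\theta_j)^\top(\xi-\xi_j)}{\|\theta-\theta_j\|^2},\qquad
Q_j\varphi(\omega):=\tfrac12\,\omega^\top\nabla^2\varphi(\theta_j)\,\omega
\]
define a continuous function on $\widehat\A_j$.

Let $\mathcal K$ be the set of tuples $\Lambda=(c_j,v_j,\sigma_j)_{j\le k_*}$, where $c_j\in\R$, $v_j=(v_j^W,v_j^a,v_j^b)\in\R^{2d+1}$ and $\sigma_j$ is a nonnegative measure on $\widehat\A_j$, such that
\begin{equation}\label{eq:norm}
\sum_jc_j=0,\qquad\sum_j\big(|c_j|+\|v_j\|+\sigma_j(\widehat\A_j)\big)=1.
\end{equation}
With weak convergence of the $\sigma_j$, the set $\mathcal K$ is compact and metrizable. For each test function $\varphi$, the quantity
\[
\Lambda\varphi:=\sum_j\Big[c_j\varphi(\theta_j)+v_j^\top\nabla\varphi(\theta_j)+\int Q_j\varphi\,d\sigma_j\Big]
\]
is continuous in $\Lambda$. For $G\ne G_*$, divide the triples
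\[
\Big(G(\A_j)-\pi_j,\ \ \int_{\A_j}(\xi-\xi_j)\,dG,\ \ \|\theta-\theta_j\|^2\,G|_{\A_j}\Big)
\]
by $\D(G)>0$. This gives $\Lambda_G\in\mathcal K$ with $\int\varphi\,d(G-G_*)=\D(G)\,\Lambda_G\varphi$.

If $x$ is not a true center, then $H_{x,y}(\theta):=g_W(x)[f_\theta(y|x)-p_*(y|x)]$ is a test function. Since $\int H_{x,y}\,dG_*=0$,
\begin{equation}\label{eq:linear}
Z_G(x)\,[p_G(y|x)-p_*(y|x)]=\D(G)\,\Lambda_GH_{x,y}.
\end{equation}

The hull has positive dimension and is the closure of its relative interior. So we can fix an open ball $U\subset\mathcal X$ that meets this relative interior and whose closure contains no true center.

\begin{lemma}[Rigidity]\label{lem:rigid}
No $\Lambda\in\mathcal K$ satisfies $\Lambda H_{x,y}=0$ for all $(x,y)\in U\times\R$.
\end{lemma}

\subsubsection{Main Proof}
Put $N(\Lambda):=\E_X[\mathbf 1_U(X)\int|\Lambda H_{X,y}|\,dy]$. The map $(x,y)\mapsto\Lambda H_{x,y}$ is continuous on $U\times\R$, and $U$ lies in the support of $X$. Hence $N>0$ on $\mathcal K$ by Lemma~\ref{lem:rigid}. By Fatou's lemma $N$ is lower semicontinuous, so $\inf_{\mathcal K}N>0$. As $Z_G\le1$, identity \eqref{eq:linear} gives $2\,\TV(G)\ge\D(G)\inf_{\mathcal K}N$. \qed

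\subsubsection{Proof of Lemma~\ref{lem:rigid}}
Suppose that such a $\Lambda$ exists. Call a parameter $\theta$ an \emph{active point} if it lies in the support of some $\sigma_l$. An active point is never a true atom. Call $\omega$ an \emph{active direction at $j$} if it lies in the support of $\sigma_j$. The definition of $\Lambda\varphi$ gives the following positivity property.
\begin{itemize}
\item[\textbf{(P)}] If a test function $\varphi\ge0$ vanishes at all true atoms, then $\Lambda\varphi\ge0$. If moreover $\Lambda\varphi=0$, then $\varphi$ vanishes at all active points, and $\omega^\top\nabla^2\varphi(\theta_j)\omega=0$ for every $j$ and every active direction $\omega$ at $j$.
\end{itemize}
Define $\eta(x):=\Lambda(g_W(x))/Z_*(x)$ on $U$. The function $Q_j(g_W(x))$ is Lipschitz in $x\in U$, uniformly over $\widehat\A_j$. Near $\theta_j$ this follows from the smoothness of $g_W(x)$, and elsewhere from its Lipschitz continuity. Hence $\eta$ is Lipschitz. Our hypothesis reads
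\begin{equation}\label{eq:gauge}
\Lambda\big(g_W(x)f_\theta(y|x)\big)=\eta(x)\sum_j\pi_jg_j(x)f_j(y|x),\qquad (x,y)\in U\times\R.
\end{equation}

\textbf{Stage 1 - Separating the experts}:

Fix $x\in U$. For $\nu'\in\V$, define a compactly supported distribution on $\R$ by
\[
T_{\nu'}(\psi):=\Lambda\big(g_W(x)\psi(a^\top x+b)\mathbf 1_{\nu=\nu'}\big)-\eta(x)\sum_{j:\nu_j=\nu'}\pi_jg_j(x)\psi(m_j(x)).
\]
Equation \eqref{eq:gauge} says that $\sum_\nu T_\nu*f(\cdot|0,\nu)=0$. Suppose that some $T_\nu$ is nonzero, and let $\nu'$ be the smallest such variance. Dividing Fourier transforms by $e^{-\nu't^2/2}$ gives
\[
T_{\nu'}=-\sum_{\nu>\nu'}T_\nu*f(\cdot|0,\nu-\nu').
\]
The right side is real analytic and the left side has compact support, so both vanish. This contradiction shows that all $T_\nu$ are zero. Thus, for every $\psi(m,\nu)$ that is smooth in $m$,
\begin{equation}\label{eq:deconv}
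\Lambda\big(g_W(x)\psi(a^\top x+b,\nu)\big)=\eta(x)\sum_j\pi_jg_j(x)\psi(m_j(x),\nu_j).
\end{equation}

Let $U'$ be the set of $x\in U$ at which the pairs $(m_j(x),\nu_j)$ are distinct. It is open and dense in $U$, since the experts are distinct. Take
\[
\psi(m,\nu)=\prod_l\big[(m-m_l(x))^2+(\nu-\nu_l)^2\big].
\]
The right side of \eqref{eq:deconv} vanishes, so (P) applies. At an active point, the polynomial $\prod_l[(a^\top x+b-m_l(x))^2+(\nu-\nu_l)^2]$ vanishes for all $x\in U$, so one of its factors vanishes identically. For an active direction we get $\omega_a^\top x+\omega_b=0$ on $U'$. Therefore
\begin{equation}\label{eq:experts}
\text{every active point has a true expert, and every active direction has }(\omega_a,\omega_b)=0.
\end{equation}

Choose smooth functions $\chi_j(e)\in[0,1]$ that equal $1$ near $e_j$ and $0$ near the other true experts. For functions of the center alone, put $\Lambda_j\varphi:=\pi_j^{-1}\Lambda(\varphi(W)\chi_j(e))$. Given $x\in U'$, use \eqref{eq:deconv} with $\psi$ equal to $1$ near $(m_j(x),\nu_j)$ and $0$ near the other pairs. The difference $\psi(a^\top x+b,\nu)-\chi_j(e)$ vanishes near all true atoms and, by \eqref{eq:experts}, at all active points. Hence $\Lambda_j(g_W(x))=\eta(x)g_j(x)$. By continuity, for every $j$ and every $x\in U$,
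\begin{equation}\label{eq:eta}
\eta(x)=\Lambda_jR_{j,x},\qquad R_{j,x}(W):=\exp(\|x-W_j\|-\|x-W\|).
\end{equation}

\textbf{Stage 2 - Equality in the triangle inequality}:

Let $x$ and $x'=x+s\,u_j(x)$ lie in $U$, with $s>0$. Then $\|x'-W_j\|=\|x-W_j\|+s$, while $\|x'-W\|\le\|x-W\|+s$. So $R_{j,x'}-R_{j,x}\ge0$, with equality exactly on the closed ray from $x$ through $W_j$. The Hessian of this difference at $W_j$ is
\begin{equation}\label{eq:hess}
\Big(\frac1{\|x-W_j\|}-\frac1{\|x'-W_j\|}\Big)\big(I_d-u_j(x)u_j(x)^\top\big).
\end{equation}
By \eqref{eq:eta} and (P), $\eta(x')\ge\eta(x)$.

Let $J$ be the intersection of $U$ with the relative interior of $\Hull$. It is nonempty, convex, and open in the affine span of $\Hull$. By Rademacher's theorem, $\eta|_J$ has a gradient $\gamma$, parallel to this span, at almost every $x\in J$. The monotonicity just proved gives $\gamma^\top(x-W_j)\ge0$ for all $j$. Since $x$ is in the relative interior, $\sum_j\lambda_j(x-W_j)=0$ for some strictly positive $\lambda_j$. Hence $\gamma^\top(x-W_j)=0$ for all $j$, and so $\gamma=0$. Being Lipschitz, $\eta$ is constant on $J$.

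For $x\in J$ and small $s$ we have $x'\in J$, so the equality case of (P) applies to $(R_{j,x'}-R_{j,x})\chi_j$. With \eqref{eq:hess}, we obtain for every $x\in J$ and every $j$:
\begin{itemize}
\item[\textbf{(R)}] An active point with expert $e_j$ has its center on the ray from $x$ through $W_j$. An active direction at $j$ has $\omega_W$ parallel to $u_j(x)$.
\end{itemize}

\textbf{Stage 3 - The measures $\sigma_j$ vanish}:

It suffices to show that every active point with expert $e_j$ has center $W_j$, and that every active direction has $\omega_W=0$. By \eqref{eq:experts}, such a point would be a true atom and such a direction would be zero, so neither can exist.

If $\dim\Hull\ge2$, apply (R) at two points of $J$ that are not collinear with $W_j$. This gives both claims.

Suppose that $\dim\Hull=1$. Use Euclidean coordinates $x=(t,z)$ and $W=(w,W^\perp)$ in $\R\times\R^{d-1}$ in which $W_j=(w_j,0)$ for all $j$. Then $J$ is an open interval of the first axis. It contains no true center, and there are true centers on both of its sides. Let $s_j:=\operatorname{sign}(t-w_j)$ for $t\in J$.

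By (R), $\Lambda_j$ is a distribution supported on a compact interval $I_j$ of the axis, which is disjoint from $J$ and lies on the same side as $w_j$. So $\Lambda_j$ acts on functions that are smooth near $I_j$, and commutes with differentiation in their parameters. If $\varphi$ is even in $W^\perp$, then $\Lambda_j\varphi$ depends only on the restriction of $\varphi$ to the axis. Indeed, $\nabla\varphi(W_j)$ and all active directions are parallel to the axis.

Differentiate \eqref{eq:eta} twice in $z_1$ at $(t,0)$, where $t\in J$. The function $\partial_{z_1}^2R_{j,x}|_{z=0}$ is even in $W^\perp$. Evaluating it on the axis gives
\[
\partial_{z_1}^2\eta(t,0)=S_j(t):=s_j\,\Lambda_j\Big[e^{s_j(w-w_j)}\Big(\frac1{t-w_j}-\frac1{t-w}\Big)\Big].
\]
The function $S_j$ is holomorphic on $\mathbb C\setminus I_j$ and tends to zero at infinity. Choose $l$ with $s_l=-s_j$. Then $S_j=S_l$ on $J$, and hence on the connected set $\mathbb C\setminus(I_j\cup I_l)$. Since $I_j\cap I_l=\emptyset$, the two functions glue to an entire function, which is zero by Liouville's theorem. The coefficient of $(t-w_j)^{-3}$ in the expansion of $S_j$ at infinity now gives
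\[
\Lambda_j\big[e^{s_j(w-w_j)}(w-w_j)^2\big]=0.
\]
By (P), active points with expert $e_j$ have $w=w_j$, and for active directions at $j$ the first coordinate of $\omega_W$ vanishes. Together with (R), this proves both claims.

\textbf{Stage 4 - The remaining coefficients vanish}:

Now \eqref{eq:eta} reads $\pi_j\eta(x)=c_j+(v_j^W)^\top u_j(x)$ on $U$. Given $j$, choose $l$ with $W_l\ne W_j$. The identity
\[
\pi_j^{-1}\big[c_j+(v_j^W)^\top u_j(x)\big]=\pi_l^{-1}\big[c_l+(v_l^W)^\top u_l(x)\big]
\]
extends by analyticity to $\R^d\setminus\{W_j,W_l\}$, which is connected because $d\ge2$. Its right side has a limit at $W_j$, which forces $v_j^W=0$. Hence $c_j=\pi_j\eta$ for all $j$, and $\sum_jc_j=0$ gives $\eta=0$ and $c_j=0$.

Finally, for $x\in U'$, use \eqref{eq:deconv} with $\psi=m-m_j(x)$ near $(m_j(x),\nu_j)$ and $\psi=0$ near the other pairs. This gives $(v_j^a)^\top x+v_j^b=0$ on $U'$, so $v_j=0$. All entries of $\Lambda$ vanish, contradicting \eqref{eq:norm}. \qed

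\subsection{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

Let $\mathbb P_n$ be the empirical measure. We use two standard facts. First, if a class of centered functions has $L^2$ bracketing numbers polynomial in $1/\varepsilon$, then the supremum of $|\mathbb P_nF|$ over the class is $\mathcal O_P(n^{-1/2})$ \cite[Theorem~19.5]{vdv}. Second, a class with an integrable envelope that is indexed by a compact metric space, and is pointwise continuous in the index, obeys the uniform law of large numbers \cite[Example~19.8]{vdv}.

Put $\varrho(x):=\min\{1,\min_j\|x-W_j\|\}$, which is positive almost surely. Define the test functions
\[
\tau(\theta):=\frac{g_W(x)}{Z_*(x)},\qquad\zeta(\theta):=\tau(\theta)\Big[\frac{f_\theta(y|x)}{p_*(y|x)}-1\Big].
\]
For $G\ne G_*$, write $D=\D(G)$ and $\Lambda=\Lambda_G$. By \eqref{eq:linear} and the boundedness of $\mathcal X$ and $\mathcal W$,
\begin{equation}\label{eq:ratio}
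r:=\frac{p_G}{p_*}-1=\frac{D\,\Lambda\zeta}{1+D\,\Lambda\tau},\qquad 1+D\,\Lambda\tau=\frac{Z_G}{Z_*}\ge c_0>0.
\end{equation}

\textbf{Stage 1 - The linear term}:

Let $\nu^\star:=\max_j\nu_j$ and $\bar\nu:=\max\V$. For $\xi$ in a fixed large ball and $\nu\in\V$, the ratio $f_\theta/p_*$ and its first three $\xi$-derivatives are bounded by
\[
M(y):=C\exp\Big\{C|y|+\frac{y^2}2\Big(\frac1{\nu^\star}-\frac1{\bar\nu}\Big)\Big\}\ge1.
\]
The condition $\bar\nu<2\nu^\star$ gives $\sup_{x\in\mathcal X}\E[M(Y)^2|X=x]<\infty$. On the same ball, $\zeta$ is bounded by $CM$ and is $CM$-Lipschitz in $\xi$. For $\|\xi-\xi_j\|\le\varrho/2$, its derivatives of order $m=2,3$ are bounded by $CM\varrho^{1-m}$.

On the layer $\nu=\nu_j$, write $\xi=\xi_j+t\omega$. We claim that $|Q_j\zeta|\le CM/\varrho$ and that $Q_j\zeta$ is $CM/\varrho^2$-Lipschitz in $(t,\omega)$. For $t\le\varrho/2$, both claims follow from
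\[
Q_j\zeta=\int_0^1(1-s)\,\omega^\top\nabla^2\zeta(\xi_j+st\omega,\nu_j)\,\omega\,ds.
\]
For $t\ge\varrho/2$, the numerator of $Q_j\zeta$ is bounded by $CMt$, is $CM$-Lipschitz in $t$, and is $CMt$-Lipschitz in $\omega$. Dividing by $t^2$ proves the claims. On the other layers the denominator is bounded below, so $Q_j\zeta$ is bounded by $CM$ and is $CM$-Lipschitz in $\xi$. The same argument applies to $\tau$. Hence, for all $\Lambda\in\mathcal K$,
\begin{equation}\label{eq:envelope}
|\Lambda\zeta|\le CM/\varrho,\qquad|\Lambda\tau|\le C/\varrho.
\end{equation}
With \eqref{eq:ratio}, this proves $\chi^2(G)\le C\D(G)^2$.

Choose $\gamma\in(0,1]$ with $2+2\gamma\le q$. Interpolating between the two claims shows that $Q_j\zeta$ is $\gamma$-H\"older in its finite-dimensional index, with coefficient $CM\varrho^{-1-\gamma}\in L^2$. Let $\mathcal F$ be the class of functions of $(x,y)$ that consists of the $\zeta(\theta_j)$, the unit directional derivatives of $\zeta$ at the $\theta_j$, and the values of the $Q_j\zeta$ on $\widehat\A_j$. Its bracketing numbers are therefore polynomial. Its members are centered, by $\E[\zeta(\theta)|X]=0$ and dominated convergence. By \eqref{eq:norm},
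\[
\varepsilon_n:=\sup_{\Lambda\in\mathcal K}|\mathbb P_n\Lambda\zeta|\le\sup_{F\in\mathcal F}|\mathbb P_nF|=\mathcal O_P(n^{-1/2}).
\]

\textbf{Stage 2 - The quadratic term}:

For $r>-1$ we have $\log(1+r)\le r-r^2/(2+2|r|)$. Also $r=D\Lambda\zeta-rD\Lambda\tau$ by \eqref{eq:ratio}. Therefore
\[
\log\frac{p_G}{p_*}\le D\,\Lambda\zeta-D^2B_{D,\Lambda},\qquad
B_{D,\Lambda}:=S\,\Lambda\tau+\frac{S^2}{2+2D|S|},\qquad S:=\frac{\Lambda\zeta}{1+D\Lambda\tau}.
\]
The closure of the set of pairs $(\D(G),\Lambda_G)$ is compact, and the bound $1+D\Lambda\tau\ge c_0$ persists on it. There, $B_{D,\Lambda}$ is continuous in its index, and by \eqref{eq:envelope} it has the integrable envelope $CM^2/\varrho^2$. Hence $\sup|\mathbb P_nB_{D,\Lambda}-\E B_{D,\Lambda}|\to0$ in probability.

For a pair that comes from $G$, we have $S=r/D$ and $\E[r|X]=0$, so $\E[S\Lambda\tau]=0$. Moreover $\E|r|=2\,\TV(G)\le2$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:uniform} give
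\[
\E B_{D,\Lambda}=\frac1{2D^2}\,\E\frac{r^2}{1+|r|}\ge\frac{(\E|r|)^2}{6D^2}\ge\frac{2c^2}3.
\]
Thus, with probability tending to one, every $G\in\G_\infty(\Theta)$ satisfies
\[
L_n(G)-L_n(G_*)\le n\varepsilon_n\D(G)-\frac{c^2}3\,n\,\D(G)^2.
\]
The right side is at most $3n\varepsilon_n^2/(4c^2)=\mathcal O_P(1)$. It is at least $-A$ only if $\D(G)\le3\varepsilon_n/c^2+\sqrt{3A/(c^2n)}$. \qed

\subsection{Proof of Theorem~\ref{thm:outside}}\label{app:outside}

We begin with two lemmas on Laplace mixtures near a point $x_0$ that is interior to $\mathcal W$ and is not a true center. They involve only inputs and centers, so we state them in coordinates with $x_0=0$, and write $B_\rho:=B(x_0,\rho)$.

Fix $s\in(0,1]$ such that $\overline B_{2s}\subset\mathcal W$ contains no true center. Let $\rho\le s/4$ and $N:=2d+2$. Constants below do not depend on $\rho$. Put
\[
K\mu(x):=\int e^{-\|x-w\|}\,d\mu(w),\qquad\|R\|_\rho:=\max_{|\alpha|\le N}\rho^{|\alpha|}\sup_{\overline B_{2\rho}}|\partial^\alpha R|.
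\]
We identify densities with measures. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $B_1$ and has compact support in $B_2$. Let $\mu_\rho$ be the probability density proportional to
\[
\rho^{-d}\,(1+\|w/\rho\|^2)^{-(d+2)/2}\,\chi(w/s).
\]
Its normalizing constant is bounded above and below. Moreover $\int\|w\|\,d\mu_\rho\le C\rho$ and $\|\partial^\alpha\mu_\rho\|_{L^1}\le C\rho^{-|\alpha|}$ for $|\alpha|\le N$. The common factor will be $1+\varepsilon\eta_v$, where
\[
\eta_v(x):=v^\top x+K\mu_\rho(x)-1.
\]
We have $|K\mu_\rho(x)-1|\le\int\|x-w\|\,d\mu_\rho$. To bound derivatives of $K\mu_\rho$, put one derivative on the $1$-Lipschitz kernel and the others on $\mu_\rho$. This gives $\|\eta_v\|_\rho\le C\rho$ for bounded $v$. By the Leibniz rule, if $F$ is $\eta_v$ or $x\mapsto v^\top x$, then
\begin{equation}\label{eq:product}
\|Fq-q(x_0)F\|_\rho\le C\rho^2\,\|q\|_{C^N(\overline B_s)}\qquad\text{for all }q\in C^N(\overline B_s).
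\end{equation}

\begin{lemma}[Local inversion]\label{lem:invert}
For all small $\rho$, there is a linear map $R\mapsto\psi_R$ on $C^N(\overline B_{2\rho})$ such that $K\psi_R=R$ on $B_\rho$ and $|\psi_R|\le C\rho^{-1}\|R\|_\rho\,\mu_\rho$ pointwise.
\end{lemma}

\begin{proof}
The Fourier transform of $e^{-\|x\|}$ is $\kappa_d(1+\|t\|^2)^{-(d+1)/2}$ with $\kappa_d>0$ \cite[Chapter~I]{sw}. Let $\varphi(z):=\chi(z)R(\rho z)$, and define $\Phi$ and $\widetilde\psi$ by
\[
\widehat\Phi(t)=(\rho^2+\|t\|^2)^{(d+1)/2}\,\widehat\varphi(t),\qquad\widetilde\psi(w):=\kappa_d^{-1}\rho^{-d-1}\Phi(w/\rho).
\]
Consider derivatives of order at most $d+2$. Those of $\widehat\varphi$ are bounded by $C\|R\|_\rho(1+\|t\|)^{-N}$. Those of the multiplier are bounded by $C(\|t\|^{-1}+\|t\|^{d+1})$. The product of these bounds is integrable, since $d\ge2$ and $N=2d+2$. Hence
\[
|\Phi(z)|\le C\|R\|_\rho(1+\|z\|)^{-d-2}.
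\]
Comparing Fourier transforms gives $K\widetilde\psi=\varphi(\cdot/\rho)$, which equals $R$ on $B_\rho$.

Set $TR:=\widetilde\psi\mathbf 1_{B_s}$, and let $ER$ be the restriction of $K(\widetilde\psi\mathbf 1_{B_s^c})$ to $\overline B_{2\rho}$. Then $|TR|\le C\rho^{-1}\|R\|_\rho\,\mu_\rho$, and $KTR=R-ER$ on $B_\rho$. The $L^1$ norm of $\widetilde\psi\mathbf 1_{B_s^c}$ is at most $C\rho\|R\|_\rho$, and the kernel has bounded derivatives at distances at least $s/2$. So $\|ER\|_\rho\le C\rho\|R\|_\rho\le\frac12\|R\|_\rho$ for small $\rho$. Take $\psi_R:=T(\mathrm{Id}-E)^{-1}R$.
\end{proof}

\begin{lemma}[Absorption]\label{lem:absorb}
Fix $j$ and $M\ge2$, and let $\rho$ be small enough. Suppose that $\Gamma\in C^N(\overline B_{2\rho})$ and $v\in\R^d$ satisfy
\[
v^\top u_j(x_0)\ge2,\qquad\|v\|\le M,\qquad\|\Gamma-\eta_v\|_\rho\le M\rho^2.
\]
Then $\Gamma=K(\mu-C_j\delta_{W_j})$ on $B_\rho$, where $C_j:=M^2/g_j(x_0)$ and $\mu\ge\mu_\rho/2$ is a measure on $\overline B_{2s}$. This measure has uniformly bounded mass and depends weakly continuously on $(\Gamma,v)$.
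\end{lemma}

\begin{proof}
Write $u=u_j(0)$ and $L=M^2$, so that $C_jg_j(x)=L(1-u^\top x)+O(\|x\|^2)$. We have
\[
0<\|v-Lu\|^2\le L^2-4L+M^2\le(L-1)^2.
\]
Let $\mathbf n$ be the unit vector in the direction of $v-Lu$. Define the nonnegative measure
\[
\lambda:=e^s(\lambda_+\delta_{s\mathbf n}+\lambda_-\delta_{-s\mathbf n}),\qquad\lambda_\pm:=\tfrac12\big(L-1\pm\|v-Lu\|\big).
\]
Then $K\lambda(x)=L-1+(v-Lu)^\top x+O(\|x\|^2)$. Consider
\[
R:=\Gamma+C_jg_j-K\mu_\rho-K\lambda=(\Gamma-\eta_v)+(v^\top x-1+C_jg_j-K\lambda).
\]
The last bracket is uniformly bounded in $C^N(\overline B_{s/2})$, and its value and gradient vanish at $0$. Hence $\|R\|_\rho\le C\rho^2$. By Lemma~\ref{lem:invert}, $|\psi_R|\le C\rho\,\mu_\rho\le\mu_\rho/2$ for small $\rho$. Take $\mu:=\lambda+\mu_\rho+\psi_R$.
\end{proof}

\subsubsection{Main Proof}
For a finite signed measure $\Delta$ on $\Theta$, write $P\Delta(x,y):=\int g_W(x)f_\theta(y|x)\,d\Delta$.

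A hyperplane strictly separates $x_0$ from $\Hull$, so some $v$ satisfies $v^\top u_j(x_0)\ge2$ for all $j$. By \eqref{eq:product}, for small $\rho$, Lemma~\ref{lem:absorb} applies at each $j$ to $\Gamma=\eta_vg_j/g_j(x_0)$. Call the resulting measure $\mu^{(j)}$, and set
\[
\Delta:=\sum_j\pi_jg_j(x_0)\,(\mu^{(j)}-C_j\delta_{W_j})\otimes\delta_{e_j}.
\]
Then $P\Delta=\eta_v\,PG_*$ for $x\in B_\rho$. For small $\varepsilon>0$, the measure $G_*+\varepsilon\Delta$ is nonnegative, and
\[
P(G_*+\varepsilon\Delta)=(1+\varepsilon\eta_v)\,PG_*.
\]
The factor does not depend on $y$, so it cancels in \eqref{eq:model}. Let $G'$ be the normalization of $G_*+\varepsilon\Delta$. Its center marginal dominates a positive multiple of $\mu_\rho$, so $\D_W(G')>0$. \qed

\subsection{Proof of Theorem~\ref{thm:interval}}\label{app:interval}

The widest expert can be written as a mixture that contains all narrower Gaussians. We use this to place the whole perturbation on that one expert, where no separating hyperplane is needed.

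\begin{lemma}[Exit laws]\label{lem:exit}
For each interior point $(b,\nu)$ of $I\times\V$, there is a probability measure $h^{b,\nu}$ on $I\times\V$ such that $f(y|b,\nu)=\int f(y|z)\,dh^{b,\nu}(z)$. If $(b',\nu')$ is also interior and $\nu<\nu'$, then $h^{b,\nu}$ has a density $\kappa(b,z)\ge0$ with respect to $h^{b',\nu'}$. This density and each of its $b$-derivatives are bounded, uniformly in $z$ and locally uniformly in $b$.
\end{lemma}

\begin{proof}
Let $h^{b,\nu}$ be the law of the point at which $(b+\mathsf B_t,\nu-t)$ leaves the open rectangle, where $\mathsf B$ is a standard Brownian motion. Since $\partial_\nu f=\frac12\partial_b^2f$, the stopped process $f(y|b+\mathsf B_t,\nu-t)$ is a bounded martingale. This proves the mixture identity.

The exit law has a density $\mathsf p(b,\nu;z)$ with respect to length on the boundary. On the bottom side it is the Dirichlet heat kernel of $I$. On the lateral sides it is half the inward normal derivative of that kernel, extended by zero to nonpositive times. For fixed $z$, it is a nonnegative solution of $\partial_\nu\mathsf p=\frac12\partial_b^2\mathsf p$ in the open rectangle.

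The parabolic Harnack inequality \cite[Section~7.1.4]{evans} bounds any such solution, on a compact subset of the open rectangle lying below the level $\nu'$, by a constant times its value at $(b',\nu')$. The interior derivative estimates \cite[Section~2.3.3]{evans} then give the same bound for each derivative. Take $\kappa(b,z):=\mathsf p(b,\nu;z)/\mathsf p(b',\nu';z)$, with $0/0:=0$.
\end{proof}

We keep the notation of Appendix~\ref{app:outside}. Put $b_j(x):=b_j+(a_j-a_1)^\top x$, so that $m_j(x)=a_1^\top x+b_j(x)$. Shrink $s$ so that every $b_j(x)$ is interior to $I$ for $x\in\overline B_s$. Write $h:=h^{b_1,\nu_1}$ and $f_z(y|x):=f(y-a_1^\top x|z)$. The measure
\[
\overline G:=\tfrac12G_*+\tfrac12\sum_j\pi_j\,\delta_{(W_j,a_j)}\otimes h^{b_j,\nu_j}
\]
satisfies $P\overline G=PG_*$ and $\D_W(\overline G)=0$.

Call a signed measure \emph{admissible} if it equals $\Delta_+-\Delta_-$ with $\Delta_\pm\ge0$ finite, $\Delta_-\le C\overline G$ and $\D_W(\Delta_+)>0$. Sums of admissible measures are admissible. Set $v_j:=2u_j(x_0)$ and $\eta:=\eta_{v_1}$.

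\textbf{Proof of part (a)}: For $j\ge2$, Lemma~\ref{lem:exit} gives $f_j=\int\kappa_j(b_j(x),z)f_z\,dh(z)$. Hence
\[
PG_*=\int q_zf_z\,dh(z),\qquad q_z(x):=\pi_1g_1(x)+\sum_{j\ge2}\pi_jg_j(x)\kappa_j(b_j(x),z).
\]
The functions $q_z$ are bounded in $C^N(\overline B_s)$, and $q_z(x_0)\ge\pi_1g_1(x_0)$. By \eqref{eq:product}, Lemma~\ref{lem:absorb} applies at the center $W_1$ to all the functions $\eta q_z/q_z(x_0)$, with one small $\rho$. It gives measures $\mu^{(z)}$. The signed measure
\begin{equation}\label{eq:Delta}
\Delta:=\int q_z(x_0)\,(\mu^{(z)}-C_1\delta_{W_1})\otimes\delta_{(a_1,z)}\,dh(z)
\end{equation}
is admissible and satisfies $P\Delta=\eta\,PG_*$ on $B_\rho$. As before, the normalization of $\overline G+\varepsilon\Delta$ satisfies \eqref{eq:impostor} for small $\varepsilon>0$.

\textbf{Proof of part (b)}: Fix $\tilde\nu$ with $\min\V<\tilde\nu<\min_j\nu_j$. Put $\tilde f_j:=f(y|m_j(x),\tilde\nu)$ and $\ell_j(x):=(v_1-v_j)^\top(x-x_0)$, so that $\eta=\eta_{v_j}+\ell_j$. Then
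\begin{equation}\label{eq:split}
\eta\,PG_*=\sum_{j\ge2}\pi_j\eta_{v_j}g_jf_j+\Big[\pi_1\eta g_1f_1+\sum_{j\ge2}\pi_j\ell_jg_j\tilde f_j\Big]+\sum_{j\ge2}\pi_j\ell_jg_j(f_j-\tilde f_j).
\end{equation}
Lemma~\ref{lem:absorb}, applied at each $W_j$, shows that the first sum is the image under $P$ of an admissible measure.

By Lemma~\ref{lem:exit}, the bracket equals $\int\Gamma_zf_z\,dh(z)$, where
\[
\Gamma_z=\pi_1\eta g_1+\sum_{j\ge2}\pi_j\ell_jg_j\,\tilde\kappa(b_j(x),z),\qquad\tilde\kappa\ge0.
\]
By \eqref{eq:product}, the function $\Gamma_z/(\pi_1g_1(x_0))$ is within $C\rho^2$ of $\eta_{v(z)}$ in the norm $\|\cdot\|_\rho$. Here $v(z)$ is $v_1$ plus a bounded nonnegative combination of the vectors $v_1-v_j$. Since $(v_1-v_j)^\top u_1(x_0)\ge0$, we have $v(z)^\top u_1(x_0)\ge2$. So Lemma~\ref{lem:absorb} applies at $W_1$, and, as in \eqref{eq:Delta}, the bracket is also the image of an admissible measure. Fix a small $\rho$, and let $\Delta$ be the sum of these two measures.

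We approximate the last sum in \eqref{eq:split}. The functions $\partial_bf(\cdot|b,\tilde\nu)$, with $b$ interior to $I$, span a dense subspace of the functions in $L^1(\R)$ with integral zero. Indeed, if a bounded function annihilates them, then its Gaussian convolution is analytic and constant on an interval. The function is then constant, and the Hahn--Banach theorem applies. So, given $\delta>0$, there are finitely many interior points $\tilde b_i$ and coefficients $\alpha_{ji}$ with
\[
\Big\|f(\cdot|b_j,\nu_j)-f(\cdot|b_j,\tilde\nu)-\sum_i\alpha_{ji}\,\partial_bf(\cdot|\tilde b_i,\tilde\nu)\Big\|_{L^1}\le\delta,\qquad j\ge2.
\]
Add to $\overline G$ the signed measure
\[
\gamma\sum_{j\ge2}\sum_i\delta_{(W_j,a_j)}\otimes\big(\delta_{(\tilde b_i,\tilde\nu)}-h^{\tilde b_i,\tilde\nu}\big).
\]
This does not change $P\overline G$. By Lemma~\ref{lem:exit}, the subtracted part is at most $\overline G/2$ when $\gamma>0$ is small.

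Now add the affine function $\varepsilon\pi_j\alpha_{ji}\ell_j/\gamma$ to the mean of the new atom with index $(j,i)$, and add $\varepsilon\Delta$ to the measure. For small $\varepsilon$ this gives a nonnegative measure $G_\varepsilon$ on $\Theta$, whose mass tends to one as $\varepsilon\to0$. Taylor expansion and \eqref{eq:split} yield
\[
\sup_{x\in B_\rho}\int\big|PG_\varepsilon-(1+\varepsilon\eta)PG_*\big|\,dy\le C\varepsilon\delta+C_\delta\varepsilon^2.
\]
After normalization, $\TV(G_\varepsilon)\le C\varepsilon\delta+C_\delta\varepsilon^2$ and $\D_W(G_\varepsilon)\ge c\varepsilon$, where $c$ and $C$ do not depend on $\delta$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that the infimum of $\TV/\D_W$ over $\G_\infty(\Theta)$ is zero.

Both $\D_W$ and $\TV$ are weakly continuous, the latter by Scheff\'e's lemma, and finitely supported measures are weakly dense. Hence the infimum over $\G_k(\Theta)$ decreases to zero as $k\to\infty$. \qed

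\end{document}
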